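\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{Differential inclusions, chattering and the Euler characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quasi-Lyapunov function produces solutions of a differential inclusion which escape from a set of ``bad points'', but all of them may chatter. For semi-algebraic data, the sets at which this can happen are characterized: chattering can be forced at a point if and only if every local component of the set of ``good points'' has Euler characteristic zero. Otherwise there is always an escaping solution which is analytic for small positive times and lies in a Hardy field. Convexity of the values is not needed. As a corollary, every semi-algebraic upper semi-continuous inclusion with compact contractible values has a solution starting from each point. This fails without semi-algebraicity.
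\end{abstract}

{\small\textbf{2020 Mathematics Subject Classification:} 34A60, 34A36, 14P10, 12H05}

\section{Introduction}

This paper concerns the existence and the regularity of local solutions of
$$\dot x\in F(x),\quad x(0)=x_0,$$
where the multi-valued mapping $F$ has a semi-algebraic graph. Solutions are absolutely continuous and satisfy the inclusion almost everywhere. We say that a solution \emph{chatters} if its points of nondifferentiability accumulate at the initial time.

The classical existence theorems ask either for upper semi-continuity and convex values, or for lower semi-continuity. Starting with Olech (1975, cf. \cite{O}), the two hypotheses have been combined on complementary parts of the domain (see \cite{D}, \cite{KR}). Ivanov, Krastanov and Ribarska (2025, cf. \cite{IKR}) dropped all regularity assumptions on a closed set of ``bad points''. They require instead a quasi-Lyapunov function, which vanishes exactly on this set and grows at a definite rate along approximate solutions. Their example comes from the Fuller problem. Its right-hand side and its quasi-Lyapunov function are semi-algebraic, and yet every solution starting from the bad point chatters. Ivanov (2026, cf. \cite{I}) proved that chattering is also unavoidable for a class of inclusions formed by two smooth fields and a smooth switching surface.

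We ask \emph{which sets of bad points can force chattering in the presence of a quasi-Lyapunov function}. We consider semi-algebraic quasi-Lyapunov functions, and mappings which can be approximated by continuous fields at the good points. Theorem \ref{main} answers the question for every closed semi-algebraic set $S$ of bad points. If some local component of $\R^n\setminus S$ at $x_0$ has nonzero Euler characteristic, then every such inclusion has a non-oscillating solution escaping from $x_0$. If there is no such component, then for one of these inclusions all solutions escaping from $x_0$ chatter. Thus a smooth set of bad points can force chattering exactly when its codimension is even. In the Fuller example the codimension is two.

To our knowledge, the theorem is new even for $S=\emptyset$. For convex values it then says that some solution does not chatter. For nonconvex values it gives an existence result: in the semi-algebraic class, ``convex'' can be replaced by ``contractible'' in the classical theorem for upper semi-continuous mappings. It also gives solutions in the sense of the equivalent control method (cf. \cite{F}, \cite{U}) for semi-algebraic systems which are not affine in the control, where the velocity sets need not be convex.

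The closest earlier results deal with an isolated zero of a single vector field. Using desingularization and index arguments, Brunella (1998, cf. \cite{Br}) found an orbit which tends to an isolated zero of an analytic field in $\R^3$. Corollary 8.4 of the recent preprint \cite{S} gives such an orbit, with coordinates in a Hardy field, for polynomial fields in every odd dimension. So parity and Hardy fields already appear together there. Here the right-hand side is discontinuous and multi-valued, the set $S$ may have arbitrary singularities, and the topological condition is shown to be necessary as well.

Limits of approximate solutions in general solve only the convexified inclusion, so we do not use them. For each small time we use degree theory to find a finite jet which satisfies the inclusion and looks like the jet of a non-oscillating curve. These jets define a solution in an ordered differential field. A deep theorem of Aschenbrenner, van den Dries and van der Hoeven (cf. \cite{ADH1}, \cite{ADH2}) turns it into a true solution. The link between non-oscillating trajectories and valuations is known (cf. \cite{CMR}), and the use of graph approximations goes back to Cellina \cite{Ce}.

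Section 2 collects the results which we quote. Section 3 contains the main theorem and its corollaries. Examples are given in Section 4, and Section 5 states two open problems.

\section{Preliminaries}

We denote by $\B$ the open unit ball and by $\partial w(x)$ the Clarke subdifferential. The Euler characteristic $\chi$ is the alternating sum of the Betti numbers. An \emph{usco} mapping is an upper semi-continuous mapping with nonempty compact values. Standard facts on semi-algebraic sets can be found in \cite{BCR}.

The following property will take the place of convexity.

\begin{definition}
Let $U\subseteq\R^n$ be open, $F:U\rightrightarrows\R^m$ be usco and $K\subset U$ be compact. A continuous function $g:K\to\R^m$ is a $\delta$-approximation of $F$ on $K$ if its graph lies in the $\delta$-neighborhood of the graph of $F$. We call $F$ approximable if such a function exists for all $K$ and all $\delta>0$.
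\end{definition}

\begin{thm}[\cite{Ce} for convex values, \cite{GGK}]\label{approx}
Every usco mapping $\Phi:U\rightrightarrows\R^m$ with contractible values is approximable.
\end{thm}

By uniform continuity, $x\mapsto f(x,\Phi(x))$ is then approximable for each continuous $f:U\times\R^m\to\R^n$.

An \emph{analytic Hardy field} is a field of germs at $+\infty$ of real analytic functions of a variable $s$ which is closed under differentiation. Each of its elements is eventually positive, eventually negative or zero. The simplest example which we need is $\R(s)$.

\begin{definition}
A continuous curve $x:[0,T]\to\R^n$ is non-oscillating if it is analytic on $(0,T]$ and the germs of the coordinates of $x(1/s)$ lie in one analytic Hardy field containing $\R(s)$.
\end{definition}

Such a curve does not chatter. Moreover, given a semi-algebraic set, the point $(t,x(t),\dot x(t))$ is either inside it for all small $t>0$ or outside it for all small $t>0$.

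The algebraic counterpart of a Hardy field is the following notion. In a Hardy field, $\cO$ is the ring of bounded germs.

\begin{definition}[\cite{ADH1}]\label{preH}
A pre-$H$-field is an ordered field $K$ with a derivation $a\mapsto a'$ and a convex subring $\cO\ni1$, with maximal ideal $\mathfrak m$, such that:
\begin{enumerate}[(i)]
\item if $a>0$ and $a\notin\cO$, then $a'>0$;
\item if $a\in\cO$ and $0\ne b\in\mathfrak m$, then $a'\in(b'/b)\,\mathfrak m$.
\end{enumerate}
\end{definition}

\begin{thm}[\cite{ADH1}, \cite{ADH2}]\label{ADH}
Let $K$ be a pre-$H$-field which contains $\R(s)$ and induces on it the usual order, derivation and ring $\cO$. Consider a finite system of polynomial equations and inequalities over $\R(s)$ in finitely many unknowns and their derivatives. If it has a solution in $K$, then it has a solution in an analytic Hardy field containing $\R(s)$.
\end{thm}

This statement combines three results. The field $K$ extends to an $H$-closed field (Sections 10.5 and 14.5 of \cite{ADH1}). A maximal analytic Hardy field is $H$-closed (the main theorem of \cite{ADH2}, in its analytic version). These two fields are elementarily equivalent over $\R(s)$ by quantifier elimination, because $\R(s)$ is grounded and so has a unique $\Lambda\Omega$-cut (Theorem 16.0.1 and Section 16.3 of \cite{ADH1}). Only the statement of Theorem \ref{ADH} is used below.

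We also need Hironaka's theorem, the projection formula for Clarke subgradients and the Lefschetz--Hopf theorem.

\begin{thm}[\cite{BM}, Section 4]\label{resolution}
For finitely many nonzero polynomials $Q_i$ on $\R^N$ there exist an analytic manifold $M$ and a proper surjective analytic map $\pi:M\to\R^N$ such that, in suitable coordinates near any point of $M$, each $Q_i\circ\pi$ is a monomial times a nowhere vanishing analytic function.
\end{thm}

\begin{thm}[\cite{BDLS}]\label{projection}
Let $w\ge0$ be a locally Lipschitz semi-algebraic function on an open set. This set has a finite partition into semi-algebraic $C^1$ manifolds $M_i$ such that $w|_{M_i}$ is $C^1$ and
$\langle\xi,v\rangle=d(w|_{M_i})(x)v$ for all $x\in M_i$, $v\in T_xM_i$ and $\xi\in\partial w(x)$.
\end{thm}

\begin{thm}[\cite{Do}, Section VII.6]\label{lefschetz}
Let $\Omega\subset\R^n$ be bounded, open and semi-algebraic. If $\varphi:\overline\Omega\to\Omega$ is continuous and $\varphi|_\Omega$ is homotopic in $\Omega$ to the identity, then $\deg(\mathrm{id}-\varphi,\Omega,0)=\chi(\Omega)$.
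\end{thm}

\begin{rem}\label{hardt}
By Hardt's theorem (Section 9.3 of \cite{BCR}), a continuous semi-algebraic function $\mu:X\to(0,\infty)$ is a trivial fibration over some interval $(0,\varepsilon_0]$. Hence, for small $\varepsilon$, the inclusion $\{\mu>\varepsilon\}\subseteq X$ is a homotopy equivalence, and so are the inclusions between small sublevel sets.

In particular, for a closed semi-algebraic set $S$, the homotopy type of $(x_0+\rho\B)\setminus S$ is the same for all small $\rho$. It is also the homotopy type of $\{\mu\le\varepsilon\}\setminus S$ for small $\varepsilon$, whenever $\mu$ is continuous and semi-algebraic, $\mu(x_0)=0$ and $\mu(x)\ge\|x-x_0\|$. Indeed, each member of either family contains a member of the other.
\end{rem}

\begin{definition}
The local components of $\R^n\setminus S$ at $x_0$ are the connected components of $(x_0+\rho\B)\setminus S$ for small $\rho>0$.
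\end{definition}

\section{Main result}

In this section $S\subseteq\R^n$ is a closed semi-algebraic set, possibly empty, $x_0$ is a point of $\overline{\R^n\setminus S}$, and $D$ denotes an open ball centered at $x_0$. A solution starting from $x_0$ is \emph{escaping} if it lies in $D\setminus S$ at all positive times. The values of the right-hand side on $S$ play no role for such solutions, so we do not specify them.

As in \cite{IKR}, the growth of a quasi-Lyapunov function is required along approximations of the right-hand side.

\begin{definition}\label{ql}
Let $F:D\setminus S\rightrightarrows\R^n$ be a bounded semi-algebraic usco mapping. A continuous semi-algebraic function $w:D\to[0,\infty)$ is a quasi-Lyapunov function for $F$ if:
\begin{enumerate}[(i)]
\item $w^{-1}(0)=S\cap D$;
\item $w$ is locally Lipschitz on $D\setminus S$;
\item for each compact $K\subset D\setminus S$ and each $\delta>0$ there is a $\delta$-approximation $g$ of $F$ on $K$ such that $\langle\xi,g(x)\rangle\ge1$ whenever $x\in K$, $w(x)<1$ and $\xi\in\partial w(x)$.
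\end{enumerate}
If such a function exists, we say that $F$ runs away from $S$.
\end{definition}

Condition (iii) follows from pointwise inequalities. For smooth $w$, case (a) below is the inequality $\max_{v\in F(x)}\langle\nabla w(x),v\rangle\ge1$, of the kind used in \cite{IKR}.

\begin{prop}\label{pointwise}
Let $F$ and $w$ be as in Definition \ref{ql}, except for (iii). Then $2w$ is a quasi-Lyapunov function for $F$ in each of the following cases:
\begin{enumerate}[(a)]
\item $F$ has convex values, and for each $x\in D\setminus S$ there is $v_x\in F(x)$ with $\langle\xi,v_x\rangle\ge1$ for all $\xi\in\partial w(x)$;
\item $F$ is approximable, and $\langle\xi,v\rangle\ge1$ for all $x\in D\setminus S$, $v\in F(x)$ and $\xi\in\partial w(x)$.
\end{enumerate}
\end{prop}

\begin{proof}
The mapping $\partial w$ is usco. In case (a), therefore, $\langle\xi,v_x\rangle>1/2$ for all subgradients $\xi$ at points near $x$. Glue the vectors $v_x$ by a partition of unity on $K$. Since $F$ is usco and convex-valued, the result is a $\delta$-approximation if the cover is fine enough. In case (b), compactness shows that for small $\delta$ every $\delta$-approximation $g$ satisfies $\langle\xi,g(x)\rangle>1/2$ for $x\in K$, $\xi\in\partial w(x)$.
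\end{proof}

The function $a\mapsto a\log|a|$, extended by $0$ at $a=0$, obeys the Leibniz rule but is not additive. The next proposition says that on finitely many polynomials it is close to a true directional derivative.

\begin{prop}\label{log}
For each finite family $\cP$ of polynomials on $\R^N$ there is $C\ge1$ with the following property. For every $p\in\R^N$ there is an analytic curve $\gamma$, defined near $0$, such that $\gamma(0)=p$ and, for each $P\in\cP$, the function $P\circ\gamma$ has constant sign ($-1$, $0$ or $1$) and
$$\bigl|\langle\nabla P(p),\dot\gamma(0)\rangle-P(p)\log|P(p)|\bigr|\le C|P(p)|.$$
\end{prop}

\begin{proof}
We may assume that $0\notin\cP$. Each $p$ has the form $\psi(z)=(z_1^{\sigma_1},\dots,z_N^{\sigma_N})$, where $\sigma\in\{-1,1\}^N$, $z\in[-1,1]^N$ and $z_j\ne0$ if $\sigma_j=-1$. It suffices to treat one $\sigma$. Write $P\circ\psi=Q_P/m_P$, where $Q_P$ is a polynomial and $m_P$ is a monomial in the variables $z_j$ with $\sigma_j=-1$.

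Apply Theorem \ref{resolution} to the polynomials $Q_P$ and $z_1,\dots,z_N$. The compact set $\pi^{-1}([-1,1]^N)$ is covered by finitely many compact sets, each lying in a chart where
$$P\circ\psi\circ\pi(u)=e_P(u)\,u^{\alpha_P}\quad(P\in\cP).$$
Here $e_P$ is analytic and nowhere zero, and $\alpha_P$ is an integer vector.

Let $p=\psi(\pi(u))$ with $u$ in one of these compact sets. Since $m_P(\pi(u))\ne0$, we have $\alpha_{P,j}\ge0$ whenever $u_j=0$. Put $u_j(\theta)=u_j|u_j|^\theta$ if $u_j\ne0$ and $u_j(\theta)=0$ otherwise, and let $\gamma(\theta)=\psi(\pi(u(\theta)))$. If $P(p)=0$, then $P\circ\gamma\equiv0$. Otherwise $P(\gamma(\theta))=e_P(u(\theta))\,u^{\alpha_P}|u^{\alpha_P}|^\theta$, and so
$$\frac{\langle\nabla P(p),\dot\gamma(0)\rangle}{P(p)}-\log|P(p)|=-\log|e_P(u)|+\sum_j\frac{\partial_je_P(u)}{e_P(u)}\,u_j\log|u_j|.$$
The right-hand side is bounded on each of the compact sets.
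\end{proof}

We consider real polynomials in a scalar variable $t$ and vector variables $q_0,q_1,\ldots\in\R^n$, which stand for $x,\dot x,\ldots$. Their total derivative is
$$\cD P=\partial_tP+\sum_j\langle\nabla_{q_j}P,q_{j+1}\rangle.$$

\begin{definition}
Let $\cP$ be a finite family of such polynomials. A jet $(t,q_0,q_1,\dots)$ is $(\cP,C)$-balanced if there is $\lambda>0$ such that, at this jet,
\begin{equation}\label{balanced}
\bigl|\lambda\,\cD P+P\log|P|\bigr|\le C|P|\quad\text{for all }P\in\cP.
\end{equation}
\end{definition}

At a balanced jet, the very small positive quantities increase with $t$ and the very large ones decrease, as they do along a non-oscillating curve. It turns out that isolated jets of this kind suffice to produce a curve.

\begin{prop}\label{transfer}
Let $A\subseteq\R\times\R^n\times\R^n$ be semi-algebraic. Assume that for each finite family $\cP$ there is $C(\cP)\ge1$ such that $(\cP,C(\cP))$-balanced jets with $(t,q_0,q_1)\in A$ exist for arbitrarily small $t>0$. Then there is an analytic curve $x:(0,T]\to\R^n$ such that $(t,x(t),\dot x(t))\in A$ for all $t\in(0,T]$, and the coordinates of $x(1/s)$ lie in an analytic Hardy field containing $\R(s)$.
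\end{prop}

\begin{proof}
Let $I$ be the directed set of all pairs $(\cP,k)$, $k\in\mathbb N$, and let $\exp_k$ be the $k$-th iterate of the exponential function. For each $(\cP,k)$ choose a jet as in the assumption with $1/t>\exp_k(C(\cP))$, together with its number $\lambda$.

Take an ultrafilter on $I$ which contains all sets $\{i:i\ge i_0\}$, and let $\R^*$ be the corresponding ultrapower of $\R$. It is an ordered field with functions $\exp$ and $\log$. Our choices define elements $C\ge1$ and $\lambda>0$ of $\R^*$ and a jet $p=(t,q_0,q_1,\dots)$ over $\R^*$. Inequality (\ref{balanced}) holds at $p$ for \emph{every} real polynomial $P$. Also, $(t,q_0,q_1)$ satisfies one of the finitely many systems of polynomial equations and inequalities which describe $A$. Put
$$\cO=\{a\in\R^*:|a|\le\exp_k(C)\text{ for some }k\in\mathbb N\}.$$
This is a convex subring which contains $\R$ and is closed under $\exp$. The element $s=1/t$ is positive and does not belong to $\cO$.

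By (\ref{balanced}), $P(p)=0$ implies $\cD P(p)=0$. Hence $\cD$ induces a derivation of the subfield $K\subseteq\R^*$ generated over $\R$ by the coordinates of $p$. Put $a'=-t^2\cD a$ and $\kappa=\lambda/t^2>0$, so that $s'=1$. Applying (\ref{balanced}) to a numerator and a denominator of $a$, we get
\begin{equation}\label{logder}
\bigl|\kappa\,a'/a-\log|a|\bigr|\le2C\quad\text{for all }a\in K\setminus\{0\}.
\end{equation}

We check Definition \ref{preH} for $K$ and $\cO\cap K$. If $a>0$ and $a\notin\cO$, then $\log a>2C$, so $a'>0$. If $a\in\cO\cap K$, then $|a\log|a||\le1+a^2$, so $\kappa a'\in\cO$. If $b\in K\setminus\{0\}$ and $1/b\notin\cO$, then $\log|b|\notin\cO$ because $\cO$ is closed under $\exp$. By (\ref{logder}), $\kappa b'/b\notin\cO$. Thus $a'/(b'/b)$ lies in the maximal ideal, and $K$ is a pre-$H$-field. It induces the usual structure on $\R(s)$, since $s>\cO$ and $s'=1$.

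The condition $(1/s,y,-s^2y')\in A$ has the solution $y=q_0$ in $K$. By Theorem \ref{ADH}, it has a solution $y$ in an analytic Hardy field containing $\R(s)$. We set $x(t)=y(1/t)$.
\end{proof}

The Euler characteristic enters in the construction of balanced jets.

\begin{prop}\label{jets}
Let $x_0=0$, let $F$ be bounded by $c$ and have a quasi-Lyapunov function $w$, and put $R=c+2$. Assume that some local component of $\R^n\setminus S$ at $0$ has nonzero Euler characteristic. Then for each finite family $\cP$ there is $C\ge1$ such that, for every sufficiently small $t>0$, there is a $(\cP,C)$-balanced jet $(t,q_0,q_1,\dots)$ with
\begin{equation}\label{A}
q_0\in D,\quad\|q_0\|\le Rt,\quad w(q_0)\ge t/2,\quad q_1\in F(q_0).
\end{equation}
\end{prop}

\begin{proof}
Choose $r\ge1$ so that $\cP$ involves only $t$ and $q=(q_0,\dots,q_r)$. We may assume that $\cP$ contains $t$ and all coordinates of $q$. Let $M_i$ be the manifolds which Theorem \ref{projection} gives for $w$ on $D\setminus S$. Introduce a new variable $z$. Let $C$ be the constant of Proposition \ref{log} for the family consisting of $\cP$, of $z$, and of polynomials in $(q_0,z)$ whose signs describe the graphs of the functions $w|_{M_i}$.

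Fix $t\in(0,1)$ and put $\ell=-\log t$. We take $t$ so small that $Rt\overline\B\subset D$, some component $U$ of $Rt\B\setminus S$ has $\chi(U)\ne0$, $\ell>C$, and
\begin{equation}\label{small}
\frac{|\alpha|\,(2C+|\log|\alpha||)}{\ell-C}<\frac1{2n}\quad\text{for }0<|\alpha|\le R.
\end{equation}

\emph{Step 1: auxiliary velocities.} Let $Y(q)$ be the set of all $y=(y_0,\dots,y_r)$ for which there is $\lambda>0$ such that, at $(t,q)$,
\begin{equation}\label{Y}
\Bigl|\lambda\Bigl(\partial_tP+\sum_{j=0}^r\langle\nabla_{q_j}P,y_j\rangle\Bigr)+P\log|P|\Bigr|\le C|P|\quad\text{for all }P\in\cP.
\end{equation}
A jet is balanced exactly when $(q_1,\dots,q_{r+1})\in Y(q)$.

Conditions (\ref{Y}) are convex in $(\lambda,\lambda y)$, so $Y(q)$ is convex. For $P=t$ they give $|\lambda-t\ell|\le Ct$. Thus $\lambda$ stays in a compact subset of $(0,\infty)$, and $Y$ has a closed graph. If $a$ is a coordinate of $q$ and $b$ is the corresponding coordinate of $y$, then
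\begin{equation}\label{coord}
\bigl|\lambda b+a\log|a|\bigr|\le C|a|.
\end{equation}
Hence $Y$ is locally bounded. Starting from $R_0=Rt$, we can also choose numbers $R_1,\dots,R_{r+1}$ such that
\begin{equation}\label{radii}
y\in Y(q)\text{ and }\|q_j\|\le R_j\quad\text{imply}\quad\|y_j\|<R_{j+1}.
\end{equation}

For $x\in Rt\overline\B\setminus S$, let $V(x)$ be the convex set of all vectors $v$ such that
\begin{itemize}
\item $\|v-x/t\|<1$;
\item if $w(x)\le t/2$, then $\langle\xi,v\rangle<1$ for all $\xi\in\partial w(x)$.
\end{itemize}
A vector of $V(x)$ belongs to $V(\tilde x)$ for all $\tilde x$ near $x$. We claim that for each $q$ with $q_0\in Rt\overline\B\setminus S$ there is $y\in Y(q)$ with $y_0\in V(q_0)$.

Let $\gamma$ be the curve of Proposition \ref{log} through $(t,q,w(q_0))$. The first coordinate of $\dot\gamma(0)$ is negative because $\ell>C$. So $\dot\gamma(0)=-\lambda(1,y,\zeta)$ with $\lambda>0$ and $y\in Y(q)$, and (\ref{coord}) also holds for $(a,b)=(w(q_0),\zeta)$. Writing $a=t\alpha$, we have
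$$\lambda(b-\alpha)=(\lambda b+a\log|a|)-t\alpha\log|\alpha|+\alpha(t\ell-\lambda).$$
By (\ref{small}), $|b-a/t|<1/(2n)$ whenever $|a|\le Rt$. Hence $\|y_0-q_0/t\|<1$, and $\zeta<1$ if $w(q_0)\le t/2$. Since signs are constant along $\gamma$, its $(q_0,z)$-component stays in the graph of one function $w|_{M_i}$. Theorem \ref{projection} gives $\langle\xi,y_0\rangle=\zeta$ for all $\xi\in\partial w(q_0)$. This proves the claim.

\emph{Step 2: continuous approximations.} By Remark \ref{hardt}, there is $\varepsilon\in(0,t/2)$ such that $\Omega=\{x\in U:w(x)>\varepsilon\}$ has $\chi(\Omega)=\chi(U)$. The set $\overline\Omega$ is a compact subset of $D\setminus S$. Each boundary point of $\Omega$ satisfies $\|x\|=Rt$ or $w(x)=\varepsilon$. Put
$$Q=\Omega\times R_1\B\times\dots\times R_r\B.$$

Fix $\delta\in(0,1)$ and take $g$ on $\overline\Omega$ from Definition \ref{ql}(iii). Then $\|g\|\le c+1$. Gluing the vectors of Step 1 by a partition of unity, we obtain a continuous function $h=(h_0,\dots,h_r)$ on $\overline Q$ with
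\begin{equation}\label{h}
h_0(q)\in V(q_0),\qquad h(q)\in\co Y\bigl(\overline Q\cap(q+\delta\B)\bigr).
\end{equation}
For $q\in\overline Q$ it follows that
\begin{equation}\label{inward}
\begin{aligned}
\langle q_0,g(q_0)-h_0(q)\rangle&<0&&\text{if }\|q_0\|=Rt,\\
\langle\xi,g(q_0)-h_0(q)\rangle&>0&&\text{if }w(q_0)\le t/2\text{ and }\xi\in\partial w(q_0).
\end{aligned}
\end{equation}

\emph{Step 3: a degree.} Let $f(x)=g(x)-h_0(x,0,\dots,0)$. We show that $\deg(-f,\Omega,0)=\chi(\Omega)$. For this purpose we may replace $f$ by a smooth compactly supported field on $\R^n$ which is uniformly close to it on $\overline\Omega$. This changes neither the degree nor the strict inequalities (\ref{inward}).

Let $\varphi_\theta$ be the flow of $f$. By (\ref{inward}), an orbit which passes through a boundary point of $\Omega$ lies outside $\overline\Omega$ just before doing so. Therefore no orbit leaves $\Omega$, the set $\overline\Omega$ is forward invariant, and $\varphi_\theta(\overline\Omega)\subset\Omega$ for $\theta>0$. By Theorem \ref{lefschetz}, $\deg(\mathrm{id}-\varphi_\theta,\Omega,0)=\chi(\Omega)$. It remains to note that $(\mathrm{id}-\varphi_\theta)/\theta\to-f$ uniformly as $\theta\to0$.

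\emph{Step 4: the jet.} For $\theta\in[0,1]$ and $q\in\overline Q$ put
$$H_\theta(q)=\bigl(g(q_0)-h_0(q_0,\theta q_1,\dots,\theta q_r),\ q_1-\theta h_0(q),\dots,q_r-\theta h_{r-1}(q)\bigr).$$
If $q_0$ lies on the boundary of $\Omega$, the first component is nonzero by (\ref{inward}). If $\|q_j\|=R_j$ for some $j\ge1$, then $q_j\ne\theta h_{j-1}(q)$ by (\ref{radii}) and (\ref{h}). The map $H_0$ is the product of $f$ and the identity. Hence
$$\deg(H_1,Q,0)=\deg(H_0,Q,0)=\pm\chi(\Omega)\ne0.$$

Let $q$ be a zero of $H_1$ and put $q_{r+1}=h_r(q)$. Then $(q_1,\dots,q_{r+1})=h(q)$ and $q_1=g(q_0)$. By (\ref{inward}), $w(q_0)>t/2$. Now let $\delta\to0$ along a sequence for which these points converge. The limit satisfies (\ref{A}) because $F$ is usco. It satisfies $(q_1,\dots,q_{r+1})\in Y(q)$ by (\ref{h}), because $Y$ is usco and convex-valued on $\overline Q$. Completing it by zeros, we obtain the required jet.
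\end{proof}

We now turn to the opposite case. We first construct a continuous field whose escaping trajectories keep changing direction. Then we let the speed jump when the direction changes.

\begin{prop}\label{converse}
Assume that all local components of $\R^n\setminus S$ at $x_0$ have Euler characteristic zero. Then there are a ball $D$ and a semi-algebraic usco mapping $F_0$ on $D\setminus S$, whose values are finite sets, such that:
\begin{enumerate}[(i)]
\item $F=\co F_0$ runs away from $S$ and has the same trajectories as $F_0$;
\item escaping solutions starting from $x_0$ exist, and all of them chatter.
\end{enumerate}
\end{prop}

\begin{proof}
The assumption implies that $x_0\in S$ and $n\ge2$. Let $x_0=0$.

\emph{Step 1: the function $w$.} There is a semi-algebraic $C^2$ function $u\ge0$ on $\R^n$ with $u^{-1}(0)=S$ (cf. 4.22 in \cite{DM}). Its restriction to the sphere of radius $\rho$ has finitely many critical values. The least positive one (or $1$, if there is none) is a positive semi-algebraic function of $\rho$. So it is at least $\rho^d$ for some $d\ge1$ and all small $\rho$. By the {\L}ojasiewicz inequality (cf. \cite{K}), $\|\nabla u\|\ge u^\beta$ near $0$ for some $\beta\in(0,1)$.

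Put $w=u^\alpha$ with a rational $\alpha$ such that $0<\alpha<\min\{1-\beta,1/d\}$. For all $x\notin S$ near $0$ we then have
\begin{equation}\label{indep}
\|\nabla w(x)\|\ge8,\qquad x,\nabla w(x)\text{ are linearly independent if }w(x)\le3\|x\|.
\end{equation}
Indeed, $\|\nabla w\|\ge\alpha u^{\alpha+\beta-1}$, and linear dependence implies $w(x)\ge\|x\|^{\alpha d}$.

For small $t>0$ put
$$X_t=\{x:2\|x\|\le t,\ 0<w(x)\le t\},\qquad N_t=\{x:2\|x\|\le t,\ w(x)=t\}.$$
By (\ref{indep}), $N_t$ is a compact manifold with (possibly empty) boundary, and the proper map $w:X_t\to(0,t]$ is a submersion, also when restricted to the sphere $2\|x\|=t$. By Ehresmann's theorem, $N_t$ is homotopy equivalent to $X_t$. Remark \ref{hardt} with $\mu(x)=\max\{2\|x\|,w(x)\}$ shows that every component of $N_t$ has Euler characteristic zero.

\emph{Step 2: a field tangent to the level sets.} Let $\Pi(x)$ be the orthogonal projection onto $\nabla w(x)^\perp$. For a small $t_0$ we construct a continuous semi-algebraic unit field $\tau\perp\nabla w$ on $X_{t_0}$ such that
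\begin{equation}\label{tau}
\langle\tau(x),x\rangle<0\quad\text{if }w(x)\le2\|x\|.
\end{equation}
Where $w(x)\le2\|x\|$, we put $\tau(x)=-\Pi(x)x/\|\Pi(x)x\|$. It remains to extend $\tau$ without zeros from $E'=\bigcup_{t\le t_0}\partial N_t$ to $E=\bigcup_{t\le t_0}N_t$, and to normalize it.

Let $N=N_{t_0}$. For small $t_0$, Hardt's theorem identifies $(E,E')$ semi-algebraically with $(N,\partial N)\times(0,t_0]$. By the homotopy invariance of semi-algebraic vector bundles (Section 12.7 of \cite{BCR}), the bundle $(\nabla w)^\perp$ over $E$ is identified with the pull-back of $TN$. Both identifications can be taken to be the identity over $N$. Thus $\tau|_{E'}$ becomes a continuous semi-algebraic family $\tau_t$, $t\in(0,t_0]$, of nowhere zero sections of $TN$ over $\partial N$. The section $\tau_{t_0}$ is the inward normal.

Choose a semi-algebraic retraction $\varrho$ of a neighborhood of $\partial N$ in $N$ onto $\partial N$. If the neighborhood is small, $\Pi(p)$ is injective on $T_{\varrho(p)}N$. So the formula $\tau_t(p)=\Pi(p)\tau_t(\varrho(p))$ extends the whole family to this neighborhood without zeros.

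All components of $N$ have Euler characteristic zero. By Hopf's theorem, the inward normal extends to a nowhere zero continuous tangent field on $N$. Approximating it by a polynomial map and applying $\Pi$, we obtain a nowhere zero continuous semi-algebraic tangent field $\sigma$. For some $\eta>0$ it satisfies $\langle\sigma,\tau_{t_0}\rangle>0$ wherever $b(p):=\dist(p,\partial N)/\eta\le2$. The required extension at $(p,t)$ is
$$\begin{cases}
\tau_{(1-b)t+bt_0}(p)&\text{if }b\le1,\\
(2-b)\tau_{t_0}(p)+(b-1)\sigma(p)&\text{if }1\le b\le2,\\
\sigma(p)&\text{if }b\ge2\text{ or }\partial N=\emptyset.
\end{cases}$$

\emph{Step 3: oscillation.} Choose $D$ with $D\setminus S\subseteq X_{t_0}$ and put $f=\tau+\nabla w/\|\nabla w\|^2$. Then $\langle\nabla w,f\rangle=1$ and $\|f-\tau\|\le1/8$. We normalize time on each trajectory $y$ of $f$ by $w(y(t))=t$. If $y(t)\to0$ as $t\to0$, then
\begin{equation}\label{osc}
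\operatorname{diam}\{\tau(y(t)):0<t<T\}>1/8\quad\text{for every small }T>0.
\end{equation}
Otherwise, let $e$ be a point of this set. On $(0,T)$ we have $\|\dot y-e\|\le1/4$, so $\|y(t)/t-e\|\le1/4$. Hence $2\|y(t)\|>t=w(y(t))$ and $\langle\tau(y(t)),y(t)/t\rangle\ge5/8$. This contradicts (\ref{tau}).

\emph{Step 4: switching surfaces.} Let $\psi_0$ be a coordinate of $\tau$. We claim that, outside a nowhere dense set, all polynomials $p$ of one variable and degree at most $n$ have the following property: along every trajectory $y$ of $f$, the set $J_0=\{t:\psi_0(y(t))=p(t)\}$ is at most countable.

Given a semi-algebraic function $\psi_k$, partition $D\setminus S$ into finitely many semi-algebraic $C^1$ manifolds on which it is $C^1$. If $f(x)$ is tangent to the manifold through $x$, let $\psi_{k+1}(x)$ be the derivative of the restriction of $\psi_k$ in the direction $f(x)$. Otherwise let $\psi_{k+1}(x)=0$. This function is again semi-algebraic.

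Let $J_{k+1}$ consist of those $t\in J_k$ which are limits of other times of $J_k$ at which $y$ lies in the same manifold as $y(t)$. The set $J_k\setminus J_{k+1}$ is at most countable. Taking difference quotients, we see by induction that $\psi_k(y(t))=p^{(k)}(t)$ on $J_k$. If $J_0$ is uncountable, then $J_n\ne\emptyset$, so
$$p(t)\equiv\sum_{k=0}^n\psi_k(x)\frac{(t-w(x))^k}{k!}\quad\text{for some }x\in D\setminus S.$$
These polynomials form a semi-algebraic set of dimension at most $n$ in a space of dimension $n+1$. The claim follows.

Choose polynomials $p_1,\dots,p_m$ which have this property for all coordinates $\tau^j$ of $\tau$ and satisfy
$$p_1(0)<-1,\quad p_m(0)>1,\quad0<p_{i+1}(0)-p_i(0)<\frac1{8n}.$$
Enumerate the functions $\tau^j-p_i\circ w$ as $\phi_1,\dots,\phi_L$, and put
$$F_0(x)=\Bigl\{\Bigl(1+\sum_{l=1}^L2^l\theta_l\Bigr)f(x):\ \theta_l\in\{0,1\},\ (2\theta_l-1)\phi_l(x)\ge0\text{ for all }l\Bigr\}.$$
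The mapping $F=\co F_0$ is bounded, semi-algebraic and usco. It runs away from $S$ by Proposition \ref{pointwise}(a).

\emph{Step 5: the solutions.} A trajectory $x$ of $F$ satisfies $\dot x=\dot\omega f(x)$, where $\omega=w\circ x$ and $1\le\dot\omega\le2^{L+1}$. So $x=y\circ\omega$ for a trajectory $y$ of $f$. By Step 4, the closed set of times at which some $\phi_l(x(t))$ vanishes is at most countable. Hence $x$ is a trajectory of $F_0$, which proves (i).

Trajectories of $F$ starting from good points which tend to $0$ exist on a common interval and satisfy $w(x(t))\ge t$. As in \cite{IKR}, a subsequence converges uniformly to a curve with the same property. It is an escaping solution because $F$ is usco and convex-valued.

Finally, suppose that an escaping solution $x$ is differentiable on some interval $(0,T)$. Outside the above countable set, $\dot\omega$ is locally constant and has the form $1+\sum2^l\theta_l$. So $\dot\omega$ takes at most countably many values, and by Darboux's theorem it is constant. Its value determines all $\theta_l$. Therefore each $\phi_l\circ x$ is nonnegative on $(0,T)$ or nonpositive on $(0,T)$. For small times, each $\tau^j(x(t))$ then stays between $p_i(\omega(t))$ and $p_{i+1}(\omega(t))$ for a fixed $i$. This contradicts (\ref{osc}).
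\end{proof}

We can now answer the question from the introduction.

\begin{thm}\label{main}
Let $S\subseteq\R^n$ be a closed semi-algebraic set and $x_0\in\overline{\R^n\setminus S}$. The following are equivalent:
\begin{enumerate}[(a)]
\item some local component of $\R^n\setminus S$ at $x_0$ has nonzero Euler characteristic;
\item whenever $F$ runs away from $S$ in a ball centered at $x_0$, the inclusion $\dot x\in F(x)$ has a non-oscillating escaping solution starting from $x_0$;
\item whenever $F$ runs away from $S$ in a ball centered at $x_0$, the inclusion $\dot x\in F(x)$ has an escaping solution starting from $x_0$ which does not chatter.
\end{enumerate}
The solution in (b) can be chosen with $w(x(t))\ge t/2$, where $w$ is any given quasi-Lyapunov function for $F$.
\end{thm}

\begin{proof}
Let $x_0=0$ and assume (a). The set $A$ of all $(t,q_0,q_1)$ with $t>0$ which satisfy (\ref{A}) is semi-algebraic. By Proposition \ref{jets}, we may apply Proposition \ref{transfer} to it. The resulting curve satisfies $\|x(t)\|\le Rt$, $w(x(t))\ge t/2$ and $\dot x(t)\in F(x(t))$ on $(0,T]$. With $x(0)=0$ it is Lipschitz, because $F$ is bounded. This proves (b) and the last assertion. Clearly (b) implies (c). By Proposition \ref{converse}, (c) implies (a).
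\end{proof}

In the absence of bad points we obtain an existence theorem which needs neither convexity nor lower semi-continuity.

\begin{corol}\label{existence}
Let $U\subseteq\R^n$ be open and $F:U\rightrightarrows\R^n$ be a semi-algebraic approximable usco mapping. Then $\dot x\in F(x)$ has a non-oscillating solution starting from each point of $U$. In particular, this holds for:
\begin{enumerate}[(i)]
\item semi-algebraic usco mappings with contractible values;
\item closed-loop systems $\dot x=f(x,u)$, $u\in\Phi(x)$, where $f:U\times\R^m\to\R^n$ is continuous and semi-algebraic, and $\Phi$ is a semi-algebraic usco mapping with convex values.
\end{enumerate}
\end{corol}

\begin{proof}
On a small ball around the initial point, $F$ is bounded, and $w\equiv1$ is a quasi-Lyapunov function for $S=\emptyset$. The only local component is a ball, so Theorem \ref{main} applies. Cases (i) and (ii) follow from Theorem \ref{approx}.
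\end{proof}

For an arbitrary semi-algebraic usco mapping, it follows that forced chattering and nonexistence can occur only at the initial point of a sliding motion.

\begin{corol}\label{sliding}
Let $F$ be a semi-algebraic usco mapping on a neighborhood of $x_0$. Then there is a non-oscillating curve $x:[0,T]\to\R^n$ starting from $x_0$ which either solves $\dot x\in F(x)$ or satisfies
$$\dot x(t)\in\co F(x(t))\setminus F(x(t))\quad\text{for all }t\in(0,T].$$
In particular, if a solution of $\dot x\in\co F(x)$, $x(0)=x_0$ chatters, then this problem has more than one local solution.
\end{corol}

\begin{proof}
The mapping $\co F$ is usco, and it is semi-algebraic by Carath\'eodory's theorem. Corollary \ref{existence} gives a non-oscillating solution for it. The pair $(x(t),\dot x(t))$ lies in the graph of $F$ either for all small $t>0$ or for none of them.
\end{proof}

\section{Examples}

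\begin{ex}
In the Fuller example of \cite{IKR}, the velocity in the plane is $f_1=(y,1)$ to the left of the curve $x=\frac14y|y|$ and $f_2=(y,-1)$ to the right of it. On the curve both are allowed. Let $S=\{0\}$. At the other points of the curve, the normal $\nu=(1,-|y|/2)$ has inner products $y\mp|y|/2$ with $f_1$ and $f_2$, and these have the same sign. So $F$ and $\co F$ have the same trajectories outside $S$.

The semi-algebraic function $w$ of \cite{IKR} is glued from two smooth functions, whose gradients satisfy $\langle\xi_i,f_i\rangle\ge1$. On the curve, $\xi_1-\xi_2$ is a multiple of $\nu$. Hence $\langle\xi_1-\xi_2,f_2\rangle\ge0$ or $\langle\xi_2-\xi_1,f_1\rangle\ge0$, and Proposition \ref{pointwise}(a) holds with $f_2$ or $f_1$, respectively. Thus $\co F$ runs away from $S$. The local component is a punctured disc, with $\chi=0$, as Theorem \ref{main} requires for forced chattering. The sliding motion of Corollary \ref{sliding} is the constant curve at the origin.
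\end{ex}

\begin{ex}
Let $S$ be a $C^1$ submanifold of codimension $k\ge1$ near $x_0$. Its local complement is homotopy equivalent to the sphere of dimension $k-1$. So chattering can be forced at $x_0$ if and only if $k$ is even. In particular, the Fuller example has no analogue in our class with an isolated bad point in $\R^3$.

If $S\subset\R^3$ is the union of $m$ distinct half-lines issuing from the origin, the local component at the origin has $\chi=2-m$. For $m\ne2$ there is always a non-oscillating solution escaping from the origin, although chattering can be forced at any other point of $S$.

In the plane, the local components at a nonisolated point of $S$ are contractible. So only isolated bad points can force chattering there.
\end{ex}

\begin{ex}
Semi-algebraicity cannot be dropped from Corollary \ref{existence}, even if only existence is asked for. Let $\phi:\R\to\R$ be continuous and nowhere differentiable, and put
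$$F(x,y)=\begin{cases}
\{(1,0)\}&\text{if }x<\phi(y),\\
\{(\cos\theta,\sin\theta):0\le\theta\le\pi\}&\text{if }x=\phi(y),\\
\{(-1,0)\}&\text{if }x>\phi(y).
\end{cases}$$
This is an usco mapping with contractible values. A solution starting on the curve $x=\phi(y)$ cannot leave it, because $|x-\phi(y)|$ decreases outside the curve. The solution has unit speed, so the nondecreasing function $y$ is not constant. Since $\phi\circ y=x$ is Lipschitz, $\phi$ has bounded variation on a nondegenerate interval. This is impossible, so no such solution exists.

Contractibility cannot be weakened to connectedness either. Take $F(x)=\{-x/\|x\|\}$ in the punctured plane and let $F(0)$ be the unit circle. It is well known that no solution starts from the origin.
\end{ex}

\section{Concluding remarks}

Theorem \ref{main} shows that, for semi-algebraic data, the possibility of forced chattering is decided by the topology of the set of good points. It does not contain the existence theorem of \cite{IKR}, whose data need not be semi-algebraic and whose approximations are piecewise rather than continuous. On the other hand, it uses no invariant partitions, and it gives a solution which is analytic for small positive times. The proof is not constructive and gives no lower bound for the length of the interval of analyticity.

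We end with two problems.

1. Does Theorem \ref{main} hold for subanalytic data, or in an arbitrary o-minimal structure? The main obstacle to our proof is that Theorem \ref{ADH} concerns polynomial systems.

2. Does (a) imply (b) when $F$ and $S$ are semi-algebraic but $w$ is not? Our proof uses the semi-algebraicity of $w$ to control its derivative along the auxiliary velocities of Proposition \ref{jets}.

\end{document}
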